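\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pf}{\par\noindent\textit{Proof}: }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\JS}{D_{\rm JS}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\Rad}{{\rm Rad}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Transfer Excess Risk under a Jensen-Shannon Shift, for Every Bounded Loss and Every Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transfer learner observes a large sample from a source distribution and $m$ samples from a target distribution, on which it is then tested. Information-theoretic analyses bound its excess risk from above in terms of the Jensen-Shannon (JS) divergence between the two distributions and of the information that its output carries about individual samples. This work characterizes the best excess risk that any learner can attain, for every bounded loss, model class and source. When the divergence is at most $\eps$, the minimax excess risk is governed by how much one can overfit $m$ target samples with a list of $e^{m\eps}$ models. The upper and lower bounds agree up to constant factors in $m$ and $\eps$, an additive term $O(\eps)$, and a factor $\log(1/\eps)$, which is necessary up to $\log\log(1/\eps)$. The upper bound is attained, without knowledge of $\eps$, by drawing shortlists of models from the source data and selecting among them with the target data. For shifts with bounded likelihood ratio, a characterization based on individual-sample information holds with additive error $O(1/m)$, and hence also covers fast rates. As an example, we obtain the transfer rate of convex learning on $\ell_p$ balls with $p>2$, where empirical weighted risk minimization is polynomially suboptimal.
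\end{abstract}

\section{Introduction}
\textit{Transfer learning} aims at making up for scarce data from a \textit{target domain} $Q$ with plentiful data from a related \textit{source domain} $P$. The learner selects a model $w$, and its performance is measured by the \textit{excess risk}, that is, the amount by which the population loss of $w$ on $Q$ exceeds that of the best model. A standard solution is \textit{empirical weighted risk minimization} (EWRM), which minimizes a convex combination of the source and target training losses \cite{bendavid}.

Existing optimality results concern particular families of problems. Minimax rates are known for classes of finite Vapnik-Chervonenkis dimension \cite{hk19}, in terms of moduli that relate source and target excess risks \cite{hk24}, and for smooth nonparametric models \cite{km,reeve}. In some settings, the two data sets together give a better rate than either one alone \cite{hk24,zam,swm}. Lower bounds of this kind rest on hard distributions that are constructed for the problem at hand.

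Information-theoretic bounds apply instead to general losses and learners. Building on \cite{xr17,bzv}, Wu \textit{et al.} \cite{wu} bound the transfer generalization gap through the Kullback-Leibler (KL) divergence between the domains and the mutual information $I(W;Z_i)$ between the output and each sample. Our starting point is the work of Jose and Simeone \cite{js}. They replace the KL divergence with a family of JS divergences, which stay finite when the supports differ, and they derive an excess risk bound for EWRM. These results are one-sided. They leave open how small the excess risk can be made for a given loss, source and JS divergence, and which learner achieves it.

\subsection{Contributions}
We answer both questions for all bounded losses. The answer is that \textit{a domain shift of size $\eps$ costs as much as the worst overfitting that is possible with $\eps$ nats per target sample}. The two quantities that appear side by side in \cite{js} thus measure the same thing.

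Specifically, we show that the source alone determines a shortlist of $e^{O(m\eps)}$ models that suffices for every target at divergence at most $\eps$ (Theorem~\ref{thm:ach}). We then prove a converse, by which any list of this size that overfits can be turned into a family of nearby targets on which \textit{every} learner fails (Theorem~\ref{thm:conv}). It follows that one adaptive learner is nearly minimax optimal for each loss and each source (Corollary~\ref{cor:opt}). Proposition~\ref{prop:log} shows that the logarithmic factor between the two bounds cannot be avoided. The bounds also differ by an additive $O(\eps)$, so they identify the risk between the scale $\eps$ and the source-only scale $\sqrt\eps$. Theorem~\ref{thm:ratio} goes below $\eps$ when the likelihood ratio is bounded. We do not address unbounded losses or computational efficiency, and we do not claim that the dependence on the number of source samples is optimal.

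Our complexity measure is an offset empirical process restricted to small sublists. Such processes are a standard source of upper bounds \cite{bbm,lrs}. Related minimax lower bounds are known for the square loss \cite{lrs} and for classification with bounded noise \cite{zh}. For general losses, the closest result known to us is the equivalence between learnability and stable approximate empirical risk minimization \cite{ssss}, which is distribution-free and loses polynomial factors in the rate. We borrow stable lotteries from social choice \cite{cjmw}, the exponential mechanism from \cite{mt}, and the exchangeability and stability of posterior sampling from \cite{rvr,wfs}. The use of the information between an unknown distribution and its sample to control a Bayes risk appears in \cite{xr22}.

\section{Problem Formulation}
The learner observes $n$ independent samples from a source distribution $P$ on a standard Borel space $\mathcal Z$, with empirical distribution $P_n$. It also observes an independent target data set $S=(Z_1,\dots,Z_m)\sim Q^m$. It outputs a possibly random model $W\in\W$. We take $n\ge m\ge3$, and we allow $n=\infty$, in which case $P_n=P$.

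\begin{assumption}\label{as:1}
The class $\W$ is a compact metric space, for instance any finite set. The loss $l:\W\times\mathcal Z\to[0,1]$ is continuous in $w$ and measurable in $z$.
\end{assumption}

This assumption is in force throughout. We write $Qg=\E_Q[g(Z)]$. The population and training losses are $L_Q(w)=Q\,l(w,\cdot)$ and $L_S(w)=\frac1m\sum_il(w,Z_i)$, and $L^*_Q=\min_wL_Q(w)$. The \textit{generalization gap} and the \textit{excess risk} are
\begin{equation}
\Delta_Q(w|S)=L_Q(w)-L_S(w),\qquad e_Q(w)=L_Q(w)-L^*_Q .
\end{equation}
EWRM with weight $\gamma\in[0,1]$ minimizes $\gamma L_{P_n}(w)+(1-\gamma)L_S(w)$.

Following \cite{js}, fix $\alpha_1\in(0,1)$ and $\alpha_2\in[0,1]$, and measure the shift by
\begin{equation}
\JS(Q\|P)=\alpha_2\KL(Q\|M)+(1-\alpha_2)\KL(P\|M),\qquad M=\alpha_1P+(1-\alpha_1)Q .
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\alpha_1$ and may change from line to line. Subscripts indicate any further dependence. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then
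\begin{equation}\label{eq:hell}
cH^2(P,Q)\le\JS(Q\|P)\le CH^2(P,Q).
\end{equation}
To see this, write each KL term with the integrand $x\log(x/y)-x+y$. Its ratio to the integrand of $H^2$ extends to a positive continuous function of $dQ/dP\in[0,\infty]$.

Let $\B(\eps)=\{Q:\JS(Q\|P)\le\eps\}$. The \textit{minimax transfer excess risk} is
\begin{equation}\label{eq:R}
R(m,\eps)=\inf_{P_{W|S}}\ \sup_{Q\in\B(\eps)}\E[e_Q(W)] .
\end{equation}
The learner in \eqref{eq:R} may depend on $P$ and $\eps$, so lower bounds on $R$ hold for every $n$. For $b>1$, let $\B_b(\eps)$ consist of the $Q\in\B(\eps)$ with $P/b\le Q\le bP$, and let $R_b(m,\eps)\le R(m,\eps)$ be the minimax risk over this subset. We always assume $\eps\ge(\log m)/m$, so that $e^{-m\eps}\le1/m\le\eps$.

\section{Matching Bounds on the Minimax Transfer Excess Risk}
A model can mislead the learner only if its generalization gap is comparable to its excess risk. Accordingly, we measure the overfitting that is possible with $k$ nats by
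\begin{equation}\label{eq:Gamma}
\Gamma_Q(m,k)=\sup_{V\subseteq\W,\ 1\le|V|\le e^k}\E_{Q^m}\Big[\max_{w\in V}\big(2\Delta_Q(w|S)-e_Q(w)\big)\Big],\qquad
\Gamma(m,\eps)=\sup_{Q\in\B(\eps)}\Gamma_Q(m,m\eps).
\end{equation}
Hoeffding's lemma gives $0\le\Gamma(m,\eps)\le\sqrt{2\eps}$. The upper end is the order of the domain shift term in \cite{js}, and $\Gamma$ can be much smaller.

The learner relies on the following form of the stable lottery theorem of \cite{cjmw}, in which data sets act as voters and models as candidates.

\begin{lemma}\label{lem:lot}
For every distribution $\mu$ on $\mathcal Z$ and integer $K\ge1$, there is a random list $V$ of at most $K$ models such that, for an independent $S\sim\mu^m$ and every $w\in\W$,
\begin{equation}\label{eq:lot}
\E\Big[\Big(\min_{w'\in V}L_S(w')-L_S(w)\Big)_+\Big]\le\frac1K .
\end{equation}
\end{lemma}
\begin{pf}
Consider the zero-sum game in which one player picks $V\in\W^K$, the other picks $w\in\W$, and the payoff is the expectation over $S$ in \eqref{eq:lot}. The payoff is continuous on a compact set, so the minimax theorem applies. Given a mixed strategy for $w$, let $V$ consist of $K$ independent draws from it. By symmetry, $w$ is strictly better than all of them with probability at most $1/(K+1)$.
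\end{pf}

The \textit{shortlist learner} at level $\eps$ draws $V$ from Lemma~\ref{lem:lot} with $\mu=P_n$ and $K=\lceil e^{C_0m\eps}\rceil$, where $C_0$ is a large constant. It then outputs a minimizer of $L_S(w)$ over $w\in V$. The first step uses only source data, and the second only target data. Let $\Rad_n=\E\sup_w\frac1n\sum_{i\le n}\sigma_il(w,Z'_i)$, where the $Z'_i\sim P$ and the uniform signs $\sigma_i$ are independent, and let $\Rad_\infty=0$.

\begin{theorem}[Achievability]\label{thm:ach}
For every $Q\in\B(\eps)$, the shortlist learner at level $\eps$ satisfies
\begin{equation}
\E[e_Q(W)]\le\Gamma_Q(m,Cm\eps)+C\eps+C\,\Rad_n .
\end{equation}
In particular, $R(m,\eps)\le\Gamma(m,C\eps)+C\eps$.
\end{theorem}
\begin{pf}See Appendix~\ref{app:ach}.\end{pf}

Since $V$ is independent of $S$, this learner has $\frac1m\sum_iI(W;Z_i)\le(\log K)/m\le C\eps$. It therefore extracts from each target sample no more information than the order of the JS divergence.

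We now turn to the converse. For a learner run on $S\sim Q^m$, define
\begin{equation}
Q_w=\frac1m\sum_{i=1}^mP_{Z_i|W=w},\qquad \iota(w)=\frac1m\sum_{i=1}^m\KL(P_{Z_i|W=w}\|Q),
\end{equation}
so that $\E[\iota(W)]=\frac1m\sum_iI(W;Z_i)$. Convexity of the KL divergence, and its superadditivity with respect to a product measure, give
\begin{equation}\label{eq:chain}
\KL(Q_w\|Q)\le\iota(w)\le\frac1m\KL(P_{S|W=w}\|Q^m).
\end{equation}
We call the learner \textit{$\kappa$-stable at $Q$} if it has finitely many outputs and $Q/\kappa\le P_{Z_i|W=w}\le\kappa Q$ for all $i$ and all outputs $w$. This holds whenever replacing one sample changes each output probability by a factor of at most $\kappa$, and it is preserved by post-processing.

The distribution $Q_w$ is a shifted version of $Q$ on which $w$ performs as well as it did in training. The next lemma uses such distributions as targets.

\begin{lemma}\label{lem:conv}
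Let the learner be $\kappa$-stable at $Q$, with $\kappa>1$, and let $1\le\lambda\le\kappa/(\kappa-1)$. Let $\mathcal Q$ be the convex hull of the distributions $Q+\lambda(Q_w-Q)$, and let $R_{\mathcal Q}$ be the minimax excess risk over $\mathcal Q$ with $\lfloor m/(8\kappa\lambda^2)\rfloor$ samples. Then, for every integer $N\ge0$,
\begin{equation}\label{eq:conv}
\E\big[\lambda\Delta_Q(W|S)-e_Q(W)\big]\le N R_{\mathcal Q}+\frac{\lambda}{2^N}\sqrt{\frac1{2m}\sum_{i=1}^mI(W;Z_i)} .
\end{equation}
Moreover, $\chi^2(Q'\|Q)\le2\kappa\lambda^2\max_w\iota(w)$ for every $Q'\in\mathcal Q$.
\end{lemma}
\begin{pf}See Appendix~\ref{app:lem}.\end{pf}

For $N=0$, inequality \eqref{eq:conv} follows from the individual-sample bound of \cite{bzv}. Each increment of $N$ halves the information term at the cost of one copy of a minimax risk.

\begin{theorem}[Converse]\label{thm:conv}
For every integer $N\ge0$,
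\begin{equation}\label{eq:convN}
\Gamma(m,\eps)\le N\,R_4(\lfloor m/40\rfloor,C\eps)+2^{-N}\sqrt{2\eps}+C\eps .
\end{equation}
In particular, for $\eps\le1/2$, we have $\Gamma(m,\eps)\le C\log(1/\eps)\,R(\lfloor m/40\rfloor,C\eps)+C\eps$.
\end{theorem}
\begin{pf}See Appendix~\ref{app:conv}.\end{pf}

Theorems~\ref{thm:ach} and \ref{thm:conv} together characterize $R$ by $\Gamma$. The JS divergence need not be known or estimated in order to attain this performance.

\begin{corollary}\label{cor:opt}
There is a learner that uses $n$ source samples and $2m$ target samples, is given neither $P$ nor $\eps$, and satisfies
\begin{equation}\label{eq:opt}
\sup_{Q\in\B(\eps)}\E[e_Q(W)]\le C\log(1/\eps)\,R_4(\lfloor m/40\rfloor,C\eps)+C\eps+C\,\Rad_n
\end{equation}
for every source $P$ and every $\eps\in[(\log m)/m,1/2]$.
\end{corollary}
\begin{pf}See Appendix~\ref{app:conv}.\end{pf}

The right-hand side of \eqref{eq:opt} involves only targets with $P/4\le Q\le4P$. For these, the $\chi^2$ divergence and both KL divergences are within constant factors of $\JS$. Since all of them dominate $H^2$, the same characterization holds for their balls. Hence, up to the logarithm and the constants above, the support mismatch that motivated \cite{js} costs at most an additive $O(\eps)$.

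This cost can be incurred. Let $P$ be a point mass at which all models have zero loss, so that $R_4=0$. Let the target move mass $c\eps$ to $2m$ further inputs, on which $\W$ realizes all binary labelings under the 0-1 loss. At least half of these labels remain unseen, and so $R(m,\eps)\ge c\eps/4$.

The logarithmic factor is also inherent to the characterization.

\begin{proposition}\label{prop:log}
For every $A\ge1$, there are problems with arbitrarily small $\eps\ge(\log m)/m$ such that
\begin{equation}
\Gamma(m,\eps)\ge c_A\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big(R(\lfloor m/A\rfloor,A\eps)+\eps\Big).
\end{equation}
\end{proposition}
\begin{pf}See Appendix~\ref{app:log}.\end{pf}

\subsection{Bounds for Shifts with Bounded Likelihood Ratio}
For curved losses, or for very large $m$, the minimax risk may lie far below $\eps$. If the likelihood ratio is bounded, it can still be characterized, by replacing the list size in \eqref{eq:Gamma} with a constraint on the individual-sample information. Fix $b>1$, and set $\kappa=b^4$ and $\lambda=1+1/(2\kappa)$. Define
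\begin{equation}
\Omega_b(m,\eps)=\sup\ \E\big[\lambda\Delta_Q(W|S)-e_Q(W)\big],
\end{equation}
where the supremum is over $Q\in\B_b(\eps)$ and over learners that are $\kappa$-stable at $Q$ and have $\iota(w)\le\eps$ for all outputs $w$.

\begin{theorem}\label{thm:ratio}
For every $b>1$,
\begin{align}
R_b(m,\eps)&\le C_b\,\Omega_b(m,C_b\eps)+C_b/m,\label{eq:r1}\\
\Omega_b(m,\eps)&\le C\log(m)\,R_{2b^5}(\lfloor m/C_b\rfloor,C_b\eps)+C_b/m.\label{eq:r2}
\end{align}
\end{theorem}
\begin{pf}See Appendix~\ref{app:ratio}.\end{pf}

\section{Example}
Let $\W$ be the unit ball of $\ell_p^d$, with $2<p<\infty$, and let $q=p/(p-1)$. Suppose that $l(w,z)\in[0,1]$ is convex and differentiable in $w$, with $\|\nabla_wl(w,z)\|_q\le1$. We take the source to be known and the dimension $d$ to be arbitrary.

\begin{proposition}\label{prop:ex}
Let $\eps\le1/2$. For every such loss and every source,
\begin{equation}\label{eq:ex}
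R(m,\eps)\le C\sqrt\eps\,(m\eps)^{-1/p}+C\eps,
\end{equation}
and the shortlist learner attains this bound. Furthermore, let $d>m^2$ and $l(w,z)=(1-\langle w,z\rangle)/2$ with $\|z\|_q\le1$. Then:
\begin{itemize}
\item[(i)] For some source, $R(m,\eps)\ge c\sqrt\eps\,(m\eps)^{-1/p}$.
\item[(ii)] If $m\ge C_p$, then, for some source, EWRM with a fixed tie-breaking rule has worst-case excess risk at least $c_p\min\{\sqrt\eps,m^{-1/p}\}$ over $\B(\eps)$. This holds even if $\gamma$ is chosen from the data.
\end{itemize}
\end{proposition}
\begin{pf}See Appendix~\ref{app:ex}.\end{pf}

The rates $\sqrt\eps$ and $m^{-1/p}$ in (ii) are the usual source-only and target-only rates. The main term of \eqref{eq:ex} improves on the first by the factor $(m\eps)^{-1/p}$ and on the second by the factor $\eps^{1/2-1/p}$. For instance, with $p=4$ and $\eps=m^{-1/2}$, the optimal worst-case rate is $m^{-3/8}$, while EWRM cannot do better than $m^{-1/4}$. In the framework of \cite{hk24}, which relates the domains through their excess risks, convex problems gain nothing over the better of the two data sets. Closeness in JS divergence carries additional information, which the shortlist exploits and a scalar weight does not.

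\appendices
\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
We first remove the part of the shift on which the likelihood ratio is far from one.

\begin{lemma}\label{lem:trim}
For every $Q\in\B(\eps)$, there is a function $v$ with $|v|\le1/4$ and $Pv^2\le C\eps$ such that $\tilde Q=(1+v-Pv)P$ satisfies $\TV(Q,\tilde Q)\le C\eps$. In particular, $P/2\le\tilde Q\le3P/2$ and $\chi^2(\tilde Q\|P)\le C\eps$.
\end{lemma}
\begin{pf}
Let $f_P$ and $f_Q$ be the densities with respect to $P+Q$. Let $G=\{f_P>0,\ |f_Q/f_P-1|\le1/4\}$, and set $v=f_Q/f_P-1$ on $G$ and $v=0$ elsewhere. On $G$ we have $f_Pv^2\le5(\sqrt{f_Q}-\sqrt{f_P})^2$, and off $G$ we have $|f_Q-f_P|\le18(\sqrt{f_Q}-\sqrt{f_P})^2$. Hence $Pv^2\le5H^2$ and $|Pv|\le\int_{G^c}|f_Q-f_P|\le18H^2$. It follows that $2\TV(Q,\tilde Q)\le\int_{G^c}|f_Q-f_P|+|Pv|\le36H^2$. Now apply \eqref{eq:hell}.
\end{pf}

For every model $w$, we have the identity
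\begin{equation}\label{eq:basic}
e_Q(w)=\big(2\Delta_Q(w|S)-e_Q(w)\big)+2\big(L_S(w)-L_Q^*\big).
\end{equation}
Apply it to the output $W\in V$. Since $V$ is independent of $S$ and $\log K\le Cm\eps$, the first term has mean at most $\Gamma_Q(m,Cm\eps)$. Write $L_S(V)=\min_{w\in V}L_S(w)$, and let $w^*$ minimize $L_Q$. Coupling each sample from $Q$ with a sample from $\tilde Q$ changes $\E[L_S(V)]$ and $L_Q(w^*)$ by at most $\TV(Q,\tilde Q)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\,\E_{\tilde Q^m}[L_S(V)]\le L_{\tilde Q}(w^*)+C\eps+C\,\Rad_n ,
\end{equation}
where the outer expectation is over the source sample and $V$.

\textit{Change of measure.} Let $Q_n=(1+v-P_nv)P_n$, so that $\chi^2(Q_n\|P_n)\le P_nv^2$. Since $\E\exp(nP_nv^2)\le\exp(2nPv^2)$, we have $P_nv^2\le2Pv^2+\eps\le C_1\eps$ except with probability $e^{-n\eps}\le\eps$. Condition on such a source sample, and take $C_0\ge C_1+2$. The Cauchy-Schwarz inequality and \eqref{eq:lot} give
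\begin{equation}
\E_V\E_{Q_n^m}\big[(L_S(V)-L_S(w^*))_+\big]\le\sqrt{(1+C_1\eps)^m/K}\le e^{-m\eps}\le\eps .
\end{equation}
Let $\rho=1+v-Pv$. For any function $g$ with values in $[0,1]$,
\begin{equation}\label{eq:diff}
\tilde Qg-Q_ng=(P-P_n)(\rho g)+(P_nv-Pv)P_ng ,
\end{equation}
and $\E|P_nv-Pv|\le\sqrt{C\eps/n}\le C\eps$. Taking $g=l(w^*,\cdot)$, we obtain
\begin{equation}\label{eq:boot}
\E\,\E_{Q_n^m}[L_S(V)]\le\E[L_{Q_n}(w^*)]+2\eps\le L_{\tilde Q}(w^*)+C\eps .
\end{equation}
For $n=\infty$ we have $Q_n=\tilde Q$, and the proof is complete.

\textit{Finite source sample.} Define
\[
F(S)=-\frac1m\log\sum_{w\in V}e^{-mL_S(w)},\qquad\text{so that}\qquad F(S)\le L_S(V)\le F(S)+\frac{\log K}m .
\]
As a function of one sample $z$, with the others fixed, $mF$ equals a constant plus $g_\nu(z)=-\log\sum_w\nu(w)e^{-l(w,z)}$, for some distribution $\nu$ on $V$. Replacing the $m$ samples one at a time thus gives
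\begin{equation}\label{eq:hyb}
\E_{\tilde Q^m}[F]-\E_{Q_n^m}[F]\le\sup_\nu(\tilde Qg_\nu-Q_ng_\nu),
\end{equation}
where $\nu$ ranges over all finitely supported distributions on $\W$.

The contraction lemma \cite[Lemma~26.9]{ssbd} states that applying $a$-Lipschitz maps to the coordinates multiplies a Rademacher average by at most $a$. The maps $y\mapsto-\rho(z)\log y$ are $(3e/2)$-Lipschitz on $[1/e,1]$, passing to the convex hull does not change a Rademacher average, and $y\mapsto e^{-y}$ is $1$-Lipschitz on $[0,1]$. By symmetrization, $\E\sup_\nu(P-P_n)(\rho g_\nu)\le3e\,\Rad_n$. Combining this with \eqref{eq:diff}, \eqref{eq:boot} and \eqref{eq:hyb} proves \eqref{eq:goal}.

\section{Proof of Lemma~\ref{lem:conv}}\label{app:lem}
Let $m'=\lfloor m/(8\kappa\lambda^2)\rfloor$. For any $U$ such that $S\to W\to U$ is a Markov chain, define
\[
Q_U=\E[Q_W|U]=\frac1m\sum_iP_{Z_i|U},\qquad Q_U^+=Q+\lambda(Q_U-Q)\in\mathcal Q .
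\]
The condition on $\lambda$ makes $Q^+_U$ a probability distribution. Since $x\log x-x+1\ge(x-1)^2/(2\kappa)$ on $[0,\kappa]$,
\begin{equation}\label{eq:chi}
\KL(Q_U^+\|Q)\le\chi^2(Q_U^+\|Q)=\lambda^2\chi^2(Q_U\|Q)\le2\kappa\lambda^2\KL(Q_U\|Q).
\end{equation}
With $U=W$, the last claim of the lemma follows from \eqref{eq:chain} and the convexity of $\chi^2$.

Now construct a Markov chain $S\to U_0\to U_1\to\cdots$ as follows. Set $U_0=W$ and, given $U_j$, let $U_{j+1}$ be a fresh data set of $m'$ independent samples from $Q^+_{U_j}$. By the Markov property, $\E[Q^+_{U_j}|U_{j+1}]=Q^+_{U_{j+1}}$. Let
\[
a_j=\E\big[L^*_{Q^+_{U_j}}\big],\qquad d_j=\E[\KL(Q_{U_j}\|Q)].
\]

\textit{Start of the chain.} By the definition of $Q_w$, we have $\E[L_{Q_W}(W)]=\E[L_S(W)]$. Therefore
\begin{equation}\label{eq:a0}
a_0\le\E\big[L_{Q_W^+}(W)\big]=L_Q^*-\E[\lambda\Delta_Q(W|S)-e_Q(W)] .
\end{equation}

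\textit{One step.} Take the random distribution $Q^+_{U_j}\in\mathcal Q$ as the target, so that $U_{j+1}$ is a training set drawn from it. Given $U_{j+1}$, the conditional expected target loss of any model $w$ is $L_{Q^+_{U_{j+1}}}(w)$. Every learner thus has average excess risk at least $a_{j+1}-a_j$, which shows that
\begin{equation}\label{eq:step}
a_{j+1}-a_j\le R_{\mathcal Q}.
\end{equation}

\textit{End of the chain.} By \eqref{eq:chain} applied to $U_{j+1}$, the data processing inequality, and \eqref{eq:chi},
\[
d_{j+1}\le\frac{I(S;U_{j+1})}m\le\frac{I(U_j;U_{j+1})}m\le\frac{m'}m\E[\KL(Q^+_{U_j}\|Q)]\le\frac{d_j}4 .
\]
Also, $d_0\le\frac1m\sum_iI(W;Z_i)$. Pinsker's inequality then gives
\begin{equation}\label{eq:aN}
L_Q^*-a_N\le\lambda\E[\TV(Q_{U_N},Q)]\le\lambda2^{-N}\sqrt{d_0/2}.
\end{equation}
Adding \eqref{eq:a0}, \eqref{eq:aN}, and \eqref{eq:step} for $j=0,\dots,N-1$ yields \eqref{eq:conv}.

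\section{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:opt}}\label{app:conv}
Fix $Q\in\B(\eps)$ and a list $V$ with $|V|\le e^{m\eps}$. Let
\[
f(w,S)=2\Delta_Q(w|S)-e_Q(w)=L_Q^*+L_Q(w)-2L_S(w)\in[-2,2].
\]
Replacing $Q$ with the distribution $\tilde Q$ of Lemma~\ref{lem:trim} changes $\E\max_{w\in V}f(w,S)$ by at most $4\TV(Q,\tilde Q)\le C\eps$. We may therefore assume that $P/2\le Q\le3P/2$ and $\chi^2(Q\|P)\le C\eps$.

Draw $W\in V$ with probability proportional to $\exp(mf(w,S)/20)$. The Gibbs variational formula gives $\E[f(W,S)|S]\ge\max_{w\in V}f(w,S)-20\eps$. Replacing one sample changes each exponent by at most $1/10$, and hence each probability by a factor of at most $e^{1/5}<5/4$. The learner is thus $5/4$-stable at $Q$.

Next, replace every output of marginal probability below $e^{-2m\eps}$ with the most probable output. This happens with probability at most $e^{-m\eps}\le\eps$, so it lowers $\E[f(W,S)]$ by at most $4\eps$. Every remaining output has $dP_{S|W=w}/dQ^m\le1/\Pr[W=w]\le e^{2m\eps}$, and hence $\iota(w)\le2\eps$ by \eqref{eq:chain}. In addition, $\sum_iI(W;Z_i)\le\log|V|\le m\eps$.

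Apply Lemma~\ref{lem:conv} with $\kappa=5/4$ and $\lambda=2$, for which $8\kappa\lambda^2=40$. Every $Q'\in\mathcal Q$ satisfies $3Q/5\le Q'\le3Q/2$ and $\chi^2(Q'\|Q)\le20\eps$. Since $H^2\le\chi^2$, the triangle inequality for $H$ and \eqref{eq:hell} give $\mathcal Q\subseteq\B_4(C\eps)$. This proves \eqref{eq:convN}. The second claim of the theorem follows with $N=\lceil\frac12\log_2(1/\eps)\rceil$.

For the corollary, split the target data into two sets $S$ and $S'$ of size $m$. Run the shortlist learner on $S$ at the levels $\eps_j=2^j(\log m)/m$, for $0\le j\le\log_2m$, and call the outputs $W_j$. Return the one that minimizes $L_{S'}$. There are at most $m\le e^{m\eps}$ candidates, and they are independent of $S'$. Choose $j$ with $\eps\le\eps_j\le2\eps$. By \eqref{eq:basic} applied to $S'$, and by Theorem~\ref{thm:ach},
\[
\E[e_Q(W)]\le\Gamma_Q(m,m\eps)+2\E[e_Q(W_j)]\le3\Gamma(m,C\eps)+C\eps+C\,\Rad_n .
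\]
Applying \eqref{eq:convN} at level $C\eps$, with the same $N$ as above, gives \eqref{eq:opt}.

\section{Proof of Proposition~\ref{prop:log}}\label{app:log}
The models will be the paths in a tree. Overfitting accumulates over all the levels of the tree, whereas a shift that matters at one level can be detected, and reveals the path leading to it. In this appendix, constants may depend on $A$, and $|\cdot|$ is the Euclidean norm of a vector.

Let $h$ be a large integer, and set
\[
d_j=h^{6j+1}\quad(1\le j\le h),\qquad k=2d_h,\qquad m=k^4,\qquad\eps=k/m .
\]
Then $h$ is of order $\log(1/\eps)/\log\log(1/\eps)$, and $\eps=1/(k\sqrt m)$. A model is $w=(s_1,\dots,s_h)$ with $s_j\in\{\pm1\}^{d_j}$. Its \textit{node} at depth $j$ is the prefix $u_j=(s_1,\dots,s_{j-1})$. A sample $z$ has one block $z_u\in\{\pm1\}^{d_j}$ for each node $u$ of each depth $j$. The source is uniform, and $l=(1-r)/2$, with the reward
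\[
r(w,z)=\frac1h\sum_{j=1}^h\frac{\langle s_j,z_{u_j}\rangle}{d_j}.
\]

\textit{Lower bound on $\Gamma$.} Take $Q=P$ and $V=\W$, which has at most $e^k$ elements. Then $2\Delta_Q-e_Q$ is the empirical mean of $r$. Choose $s_1,s_2,\dots$ successively as the signs of the empirical mean of $z_{u_j}$. The blocks are independent, so Khintchine's inequality gives $\Gamma(m,\eps)\ge1/\sqrt{2m}$. It remains to show that $R(\lfloor m/A\rfloor,A\eps)\le C/(h\sqrt m)$.

\textit{Reduction to sub-Gaussian noise.} Given $Q\in\B(A\eps)$, take $\tilde Q$ from Lemma~\ref{lem:trim}, and let $\theta=\E_{\tilde Q}[Z]$. Bessel's inequality gives $\sum_u|\theta_u|^2\le\chi^2(\tilde Q\|P)\le Ck/m$. Split the data into three parts of nearly equal size, and couple them with samples from $\tilde Q$. Except with probability $e^{-k}$, at most $Ck$ samples differ. The three empirical means are then $\theta+\xi^{(i)}$, $i=1,2,3$, up to an error of $C\eps$ in each coordinate, where $\xi^{(i)}$ are the independent centered means of the coupled samples.

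Since $\tilde Q\le3P/2$, the variable $\langle a,\xi^{(i)}\rangle$ is $(C|a|^2/m)$-sub-Gaussian for every $a$. A union bound over a $1/2$-net of the sphere gives, for a node $u$ of depth $j$,
\begin{equation}\label{eq:norm}
\Pr\big[|\xi_u^{(i)}|^2>C(d_j+x)/m\big]\le e^{-x},\qquad x\ge0 .
\end{equation}

\textit{Detection.} For $u$ of depth $j$, let $y_u=|\theta_u|\sqrt{m/d_j}$. Let $t_u$ be $m/d_j$ times the inner product of the first two empirical means of $z_u$. Put $x_j=d_j/h^5\ge h^2$. Except with probability $Ce^{-x_j}$, we have, for $i=1,2$,
\[
|\xi_u^{(i)}|\le C\sqrt{d_j/m},\qquad|\langle\theta_u,\xi_u^{(i)}\rangle|\le C|\theta_u|\sqrt{x_j/m},\qquad|\langle\xi^{(1)}_u,\xi_u^{(2)}\rangle|\le C\sqrt{d_jx_j}/m .
\]
There are at most $e^{2x_j/h}$ nodes of depth $j$. Hence, with probability at least $1-e^{-h^2/2}$, all nodes satisfy
\[
|t_u-y_u^2|\le Ch^{-5/2}(1+y_u),
\]
where the coupling error, of order $(1+y_u)/k$, has been absorbed. Let $T$ consist of the root and of the nodes with $t_u\ge1/(2h^2)$. On this event, and for large $h$, the set $T$ contains every node with $y_u\ge1/h$, and its non-root nodes have $y_u\ge1/(2h)$. In particular, $T$ has at most $1+Ck\le e^{d_1}$ elements.

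\textit{Selection.} For $u\in T$ of depth $j$ and $s\in\{\pm1\}^{d_j}$, let $r_{u,s}$ be the part of $r$ contributed by the first $j$ levels. The learner maximizes the empirical mean of $r_{u,s}$ on the third part of the data. It completes $(u,s)$ with uniformly random signs, so that its expected reward under $\tilde Q$ is $\tilde Qr_{u,s}$.

For any model $w$, each node below its deepest node in $T$ contributes at most $y_u/(h\sqrt m)\le1/(h^2\sqrt m)$ to its mean reward. Therefore $\max_{u,s}\tilde Qr_{u,s}\ge\max_w\tilde Qr(w,\cdot)-1/(h\sqrt m)$.

Up to $C\eps$, the estimation error of $r_{u,s}$ is a sum of two terms. The first $j-1$ levels give a linear form in $\xi^{(3)}$ that depends only on $u$ and has squared norm at most $2/(h^2d_1)$. The last level gives at most $|\xi_u^{(3)}|/(h\sqrt{d_j})$. The set $T$ is independent of $\xi^{(3)}$ and has at most $e^{d_1}$ elements. By the sub-Gaussian maximal inequality and \eqref{eq:norm}, both terms have expected maximal absolute value at most $C/(h\sqrt m)$.

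The excess risk under $Q$ is thus at most $C/(h\sqrt m)+C\eps+e^{-h^2/2}+e^{-k}$. Since $\sqrt m=e^{O(h\log h)}$, this is at most $C/(h\sqrt m)$.

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}
For \eqref{eq:r2}, apply Lemma~\ref{lem:conv} with $N=\lceil\log_2m\rceil$. Stability gives $I(W;Z_i)\le\log\kappa$, so the last term of \eqref{eq:conv} is at most $C_b/m$. Every $Q'\in\mathcal Q$ satisfies $Q/(2\kappa)\le Q'\le2\kappa Q$ and $\chi^2(Q'\|Q)\le C_b\eps$, and hence lies in $\B_{2b^5}(C_b\eps)$.

For \eqref{eq:r1}, we use the minimax theorem of statistical decision theory \cite{lecam}. For a dominated experiment, a compact metric action space and a bounded loss that is continuous in the action, it states that the minimax risk is the supremum of the Bayes risks of finitely supported priors. Let $\pi$ be such a prior on $\B_b(\eps)$, with Bayes risk $r_\pi$.

Draw $Q\sim\pi$ and $S\sim Q^m$. Then draw $Q'$ from the posterior $\pi(\cdot|S)$, and let $W$ be a fixed minimizer of $L_{Q'}$. The pairs $(Q',S)$ and $(Q,S)$ have the same law, so $\E[L_S(W)]=\E[L_Q^*]$. It follows that $\E[\Delta_Q(W|S)]=\E[e_Q(W)]\ge r_\pi$, and
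\begin{equation}\label{eq:th}
\E[\lambda\Delta_Q(W|S)-e_Q(W)]\ge r_\pi/(2\kappa).
\end{equation}
Replacing one sample changes each likelihood with respect to $P^m$ by a factor of at most $b^2$, and each posterior probability by a factor of at most $b^4$. The learner is therefore $\kappa$-stable at every $Q$.

To control the information, let $\bar P$ be the marginal law of $S$, and let
\[
X=\frac{\pi(Q'|S)}{\Pr[Q'|Q]}=\frac{dQ'^m}{dP^m}(S)\cdot\frac{dP^m}{d\bar P}(S)\cdot\frac{\pi(Q')}{\Pr[Q'|Q]} .
\]
On $\B_b(\eps)$ we have $\chi^2(\cdot\|P)\le(1+\sqrt b)^2H^2\le C_b\eps$. The three factors thus have means at most $e^{C_bm\eps}$, $1$ and $1$. Let $\eta=\KL(P_{S|Q,Q'}\|Q^m)=\E[\log X|Q,Q']$. By Jensen's and H\"older's inequalities, $\E[e^{\eta/3}]\le\E[X^{1/3}]\le e^{C_bm\eps/3}$. Hence $\eta>(C_b+3)m\eps$ has probability at most $1/m$.

For each $Q$, modify the learner as follows. Replace $Q'$ with a symbol $*$ if $\eta>(C_b+3)m\eps$, or if an independent event of probability $1/m$ occurs, and output a fixed model on $*$. Given $Q$, this symbol has probability at least $1/m$. The conditional law of $S$ given $*$ is thus within KL divergence $\log m\le m\eps$ of $Q^m$. The conditional laws given the remaining values of $Q'$ are unchanged. By \eqref{eq:chain} and convexity, all outputs have $\iota(w)\le(C_b+3)\eps$. The modification preserves stability and lowers the left-hand side of \eqref{eq:th} by at most $C/m$. Some $Q$ in the support of $\pi$ attains at least the average, so $\Omega_b(m,(C_b+3)\eps)\ge r_\pi/(2\kappa)-C/m$. Taking the supremum over $\pi$ proves \eqref{eq:r1}.

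\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
\textit{Upper bound.} By Theorem~\ref{thm:ach}, it suffices to show that, for all $Q$ and $k\ge1$,
\begin{equation}\label{eq:cvx}
\Gamma_Q(m,k)\le Ck^{1/2-1/p}/\sqrt m+Ck/m .
\end{equation}
Let $w^*$ minimize $L_Q$, let $G(z)=\nabla_wl(w^*,z)$, and let
\[
B_w(z)=l(w,z)-l(w^*,z)-\langle G(z),w-w^*\rangle\in[0,3].
\]
Optimality of $w^*$ gives $\langle QG,w-w^*\rangle\ge0$, so $e_Q(w)\ge QB_w$. With $\hat Q$ the empirical distribution of $S$,
\[
2\Delta_Q(w|S)-e_Q(w)\le2\Delta_Q(w^*|S)+2\langle(Q-\hat Q)G,w-w^*\rangle+(QB_w-2\hat QB_w).
\]
The terms $\Delta_Q(w^*|S)$ and $\langle(Q-\hat Q)G,w^*\rangle$ have mean zero. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\exp(m(QB_w-2\hat QB_w)/6)\le1$. The last term therefore has expected maximum at most $6k/m$ over any list of at most $e^k$ models.

It remains to bound $\langle(Q-\hat Q)G,w\rangle$. Let $\mu_j=Q|G_j|^q$, so that $\sum_j\mu_j\le1$. Write $G=G'+G''$, where $G'_j=G_j$ if $|G_j|^q\le k\mu_j$, and $G'_j=0$ otherwise. Then $Q(G'_j)^2\le k^{2/q-1}\mu_j^{2/q}$, and
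\[
\E\|(Q-\hat Q)G'\|_q\le\Big(\sum_j\big(Q(G_j')^2/m\big)^{q/2}\Big)^{1/q}\le k^{1/2-1/p}/\sqrt m .
\]
By Markov's inequality, each $G''_j$ is nonzero with probability at most $1/k$. By H\"older's inequality, $|\langle G'',w\rangle|^p\le\sum_j|w_j|^p\mathbf 1\{G''_j\ne0\}$. Hence $\langle G'',w\rangle$ is bounded by $1$ and has second moment at most $k^{-2/p}$. Bernstein's maximal inequality bounds the expected maximum of $\langle(Q-\hat Q)G'',w\rangle$ over the list by $Ck^{1/2-1/p}/\sqrt m+Ck/m$. This proves \eqref{eq:cvx}.

\textit{Part (i).} This is a standard hypercube argument. Let $k=\lceil m\eps\rceil$ and $\delta=c\sqrt\eps$, and let $P$ be uniform on the signed basis vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_k$. For $s$ uniform on $\{\pm1\}^k$, set $Q_s(\pm\mathbf e_j)=(1\pm\delta s_j)/(2k)$. Then $\chi^2(Q_s\|P)=\delta^2$, so $Q_s\in\B(\eps)$ and $I(s;S)\le m\delta^2$. By Pinsker's inequality, $\hat s=\E[s|S]$ satisfies $\E\|\hat s\|_2^2\le2m\delta^2\le k/4$. Every learner thus has $\E\langle s,W\rangle\le\E\|\hat s\|_q\le k^{1/q}/2$. Since $e_{Q_s}(w)=\delta(k^{1/q}-\langle s,w\rangle)/(2k)$, its average excess risk is at least $\delta k^{-1/p}/4$.

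\textit{Part (ii).} Under $P$, let $Z=(\sigma\mathbf e_1+\sigma'\mathbf e_J)/2$, where the signs $\sigma,\sigma'$ and the index $J\in\{2,\dots,d\}$ are independent and uniform. Under $Q_\pm$, change the mean of $\sigma$ to $\pm\delta$, with $\delta=c_p\min\{\sqrt\eps,m^{-1/p}\}$. Then $Q_\pm\in\B(\eps)$ and $e_{Q_\pm}(w)=\delta(1\mp w_1)/4$.

The source loss is constant in $w$. For $\gamma=1$, EWRM therefore returns a fixed model $w^0$, and we choose the sign of the target so that $\pm w^0_1\le0$. For $\gamma<1$, it returns a maximizer $\hat w$ of $\langle w,\bar Z\rangle$, where $\bar Z$ is the mean of the target sample. If $\bar Z\ne0$, then $|\hat w_1|=(|\bar Z_1|/\|\bar Z\|_q)^{q-1}$.

With probability at least $1/2$, and independently of $\bar Z_1$, the $m$ observed indices are distinct, in which case $\|\bar Z\|_q\ge m^{-1/p}/2$. Moreover, $\E|\bar Z_1|\le(\delta+m^{-1/2})/2$. By Jensen's inequality, the conditional mean of $|\hat w_1|$ on this event is at most $(m^{1/p}(\delta+m^{-1/2}))^{q-1}$, which is at most $1/2$ when $c_p$ is small and $m\ge C_p$. For any choice of $\gamma$, the output satisfies $\pm W_1\le|\hat w_1|$. Its expected excess risk is therefore at least $\delta/16$.

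\end{document}
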